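\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Rk}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}

\title{The Price of Instance Optimality in Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The inverse sensitivity mechanism is nearly locally minimax for real-valued statistics. In dimension $m$, its optimality rests on an isotropy condition that already fails for multiple quantiles. We show that no mechanism can dispense with such a condition. There is a statistic with values in the unit ball of $\ell_1^m$ that can be released with $\epsilon$-differential privacy and error $O(\log m/m)$ on every Hamming ball of radius $n/\mathrm{poly}(m)$, although every $\epsilon$-private mechanism makes a constant error on some dataset. We then allow the mechanism $K$ times the privacy budget of its local competitors. Up to logarithmic factors, the best ratio to the local minimax risk that can be guaranteed for all statistics is $m$ when $1\le K<2$, and $\sqrt m$ when $2<K<4$. The second rate is attained by a new, iterated smoothing of the inverse sensitivity. For every fixed $K$ the ratio is polynomial in $m$, with an exponent that tends to zero as $K$ grows. Under approximate differential privacy, it is $m$ for every fixed $K$.
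\end{abstract}

\section{Introduction}

Differential privacy (DP) \cite{dmns} limits the influence of any one individual on a published statistic. Its basic mechanisms scale their noise to the worst possible dataset, which is wasteful for a statistic such as the median. One would prefer a mechanism that is, on each dataset, as accurate as privacy permits. The usual way to give this a meaning is the \emph{local minimax risk}. The mechanism is compared with a private competitor that is told in advance that the dataset lies in a given Hamming ball.

Asi and Duchi \cite{ad1} proved that a single recipe, the smoothed \emph{inverse sensitivity mechanism}, nearly meets this benchmark for real-valued statistics. They extended the result to $\mathbb{R}^m$, with balls of radius $m/\epsilon$, assuming that the statistic can be moved about equally far in every direction \cite{ad2}. Lalanne, Gastaud, Grislain, Garivier and Gribonval \cite{atoms} applied this theory to $m$ quantiles. They related the mechanism to JointExp \cite{gjk}, showed that it needs smoothing in the presence of atoms, and observed that the isotropy assumption fails as soon as $m\ge2$ \cite[Appendix B]{atoms}. The general theory is therefore silent on one of the simplest vector-valued statistics.

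Later work has treated problems one at a time. The error for many quantiles has been greatly reduced \cite{kss,imola}. Instance-optimal mechanisms, for various neighborhoods, have been found for conjunctive queries \cite{dy}, monotone properties \cite{dkss} and density estimation \cite{fmst}. This leaves the question behind the observation of \cite{atoms}: \emph{does every statistic have a nearly locally minimax private mechanism, and if not, how close can one get?}

For balls of radius $1/\epsilon$ the answer is negative for a simple reason: such balls are too small to contain the packings \cite{ht} that make high-dimensional problems hard. This reason disappears at radius $m/\epsilon$ and beyond. Recent lower bounds for continual counting exceed the packing bounds \cite{bdl,hl}, but they do not compare local and global risks. The interior point problem \cite{bnsv} is easy on each ball and hard globally, but its difficulty comes from an unbounded number of scales and vanishes when a small additive error is tolerated. On the positive side, an $\epsilon$-DP mechanism defined on any set of datasets extends to a $2\epsilon$-DP mechanism on all of them \cite{bcsz}. It is thus natural to hope that good local mechanisms can be glued together. We show that they cannot, and we measure the loss.

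\subsection{Contributions and organization of the paper}

Table~\ref{tab} summarizes the results. Its first line says that, at equal privacy budgets, no general mechanism improves on the factor $m$ that inverse sensitivity loses. A sharp transition occurs when the budget is doubled.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\hline
Local competitor & Mechanism & Best ratio valid for all statistics\\
\hline
$\epsilon$-DP & $K\epsilon$-DP, $1\le K<2$ & $m$\\
$\epsilon$-DP & $K\epsilon$-DP, $2<K<4$ & $\sqrt m$\\
$\epsilon$-DP & $K\epsilon$-DP, $K\ge1$ & at least $m^{1/L}$ if $K<2L$\\
 & & at most $m^{1/L}$ if $K>2^L-2$\\
$(\epsilon,\delta)$-DP & $(K\epsilon,\delta)$-DP, $K\ge1$ & $m$\\
\hline
\end{tabular}
\caption{Optimal ratio in \eqref{ratio} for fixed $K$ and integer $L\ge1$, up to factors $\log m$ and $\log(1/\delta)$. Here $\rho=1/m$, and $r$ is any radius between $Cm\log m/\epsilon$ and $n/m^C$. The last line assumes $K\epsilon\le1$ and $0<\delta\le\epsilon/20$. Upper bounds hold in every norm, and lower bounds hold in $\ell_1$.}
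\label{tab}
\end{table}

Section~\ref{background} gives the definitions. Section~\ref{covers} turns an estimation problem on any finite graph into a statistic that is globally as hard as the graph, and locally as easy as a tree. Section~\ref{failure} derives our main results from it, the lower bounds of Theorems~\ref{pure} and~\ref{approx}. They also give polynomial ratios in the Euclidean norm. Section~\ref{smoothing} introduces iterated smoothing and states the upper bounds (Theorem~\ref{upper}). The longer proofs are in Appendix~\ref{proofs}.

\section{Background}\label{background}

A dataset $\X\in\mathfrak X^n$ is a collection of $n$ records, taken up to permutation. The Hamming distance $d(\X,\Y)$ is the number of records that must be replaced to turn $\X$ into $\Y$, and $B(\X,r)$ is the closed ball of radius $r$. A \emph{statistic} is a map $\Q:\mathfrak X^n\to\mathbb R^m$. The space $\mathbb R^m$ carries a norm, and we always normalize so that $\|\Q\|\le1$. The \emph{risk} of a mechanism $\M$ at $\X$ is $\E\|\M(\X)-\Q(\X)\|$. Throughout, $0<\epsilon\le1$.

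\subsection{Differential privacy}

A mechanism $\M$ is $(\epsilon,\delta)$-DP if $\mathbb P(\M(\X)\in S)\le e^\epsilon\mathbb P(\M(\Y)\in S)+\delta$ for all events $S$ whenever $d(\X,\Y)\le1$. It is $\epsilon$-DP if this holds with $\delta=0$. We use the following standard facts \cite{dr}.
\begin{itemize}
\item At distance $\ell$, the inequality holds with parameters $(\ell\epsilon,\ell e^{\ell\epsilon}\delta)$. This is called group privacy.
\item Privacy parameters add under composition.
\item A $\Lambda$-Lipschitz real function of the dataset plus Laplace noise of scale $\Lambda/\epsilon$ is $\epsilon$-DP.
\item If each $\X\mapsto\log w_\X(y)$ is $a$-Lipschitz, then drawing $y$ with probability proportional to $w_\X(y)$ is $2a$-DP. This is the exponential mechanism \cite{mt}.
\end{itemize}

\subsection{Inverse sensitivity and the local minimax risk}

The inverse sensitivity mechanism uses the weights $\exp(-\frac\epsilon2 d(\X,\Q^{-1}(y)))$. Its smoothed version replaces $y$ by a small ball around $y$. The \emph{local minimax risk} at radius $r$ is
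\[
\Rk_r^{\epsilon,\delta}(\X)=\inf_{\A}\ \sup_{\Y\in B(\X,r)}\E\|\A(\Y)-\Q(\Y)\| ,
\]
where $\A$ ranges over the mechanisms that are $(\epsilon,\delta)$-DP on the whole of $\mathfrak X^n$. We write $\Rk^\epsilon_r$ when $\delta=0$. A mechanism $\M$ has \emph{ratio} $\lambda$, at radius $r$ and resolution $\rho$, if
\begin{equation}\label{ratio}
\E\|\M(\X)-\Q(\X)\|\le\lambda\,\big(\Rk_r^{\epsilon,\delta}(\X)+\rho\big)\qquad\text{for all }\X .
\end{equation}
The resolution plays the role of the smoothing parameter in \cite{ad1,atoms}. It is needed because the local risk can vanish, as it does for a median located at a heavy atom. The local risk increases with $r$, so a lower bound on $\lambda$ at one radius also holds at all smaller radii.

\section{Datasets meet covering graphs}\label{covers}

We regard graphs as metric spaces in which each edge is a segment of length one, and write $\dist$ for the distance. Let $H$ be a graph with a value $h(x)\in\mathbb R^m$ at each vertex. Releasing $h$ privately on $H$ means choosing output laws that are accurate at each vertex and similar at adjacent vertices. This task can be much easier on a tree, because a root provides a common direction in which to hide.

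\begin{proposition}\label{realization}
Let $H$ be a finite connected simple graph of maximum degree $D\ge2$, and let $h:V(H)\to\mathbb R^m$ satisfy $\|h\|\le1$. Let $\eta\in(0,1/2]$, let $\ell\ge1$ be an integer, and put $\kappa=\frac{\eta}{480}(32D)^{-3/\eta}$. For every $n\ge\ell/\kappa$ there are a finite set $\mathfrak X$, a statistic $\Q$ on $\mathfrak X^n$ and a $\frac1{\kappa n}$-Lipschitz function $\chi:\mathfrak X^n\to[0,1]$ with the following properties.
\begin{enumerate}
\item[(i)] Suppose that an $(\epsilon',\delta')$-DP mechanism has risk at most $\gamma$ at every dataset. Then there are laws $(P_x)_{x\in V(H)}$ with $\E_{y\sim P_x}\|y-h(x)\|\le\gamma$ such that, for adjacent $x,x'$ and all events $S$,
\[
P_x(S)\le e^{\ell\epsilon'}P_{x'}(S)+\ell e^{\ell\epsilon'}\delta' .
\]
\item[(ii)] For every dataset $\X_0$ there are a finite tree $\T$ with at least one edge, a graph homomorphism $\pi:\T\to H$ and a $\frac{1+\eta}{\ell}$-Lipschitz map $c:\mathfrak X^n\to\T$ such that every $\X\in B(\X_0,\kappa n)$ satisfies
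\[
\Q(\X)=\chi(\X)\,h(\pi(v))\quad\text{for some vertex $v$ with }\dist(v,c(\X))\le1/2 .
\]
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{p:realization}. A dataset encodes a set of edges in a cover of $H$ of large girth. This set consists of some cycles and of a path from a fixed origin, and the statistic is the value of $h$ at the other end of the path. The map $c$ extends the notion of endpoint to corrupted encodings, and $\chi$ makes the statistic vanish when the corruption is too large.

\begin{remark}
The underlying contrast comes from coarse geometry. Trees have Yu's property~A \cite{yu}, as one sees by walking toward a root, whereas graphs of large girth do not \cite{willett}. The encoding by edge sets is a variant of the homology covers of Arzhantseva, Guentner and \v Spakula \cite{ags}.
\end{remark}

\section{Local minimax optimality fails in high dimension}\label{failure}

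\subsection{Pure differential privacy}

\begin{theorem}\label{pure}
Let $L\ge1$ be an integer and let $1\le K<2L$. There is $C=C(K,L)$ such that the following holds for all $m\ge C$, $p\in[1,\infty)$, $r\ge m/\epsilon$ and $n\ge m^Cr$. There are a finite set $\mathfrak X$ and a statistic $\Q:\mathfrak X^n\to\ell_p^m$ with
\[
\Rk^\epsilon_r(\X)\le C\Big(\frac{\log m}{m}\Big)^{\frac1{pL}}\qquad\text{for every }\X ,
\]
such that every $K\epsilon$-DP mechanism has risk at least $1/(128L)$ at some dataset.
\end{theorem}

For $K=L=1$, this gives ratios of order $m/\log m$ in $\ell_1$ and $\sqrt{m/\log m}$ in $\ell_2$. The statistic is easy on every ball, yet in the worst case no private mechanism does substantially better than always answering $0$.

The proof, in Appendix~\ref{p:pure}, combines two effects. The first is seen in a $\Delta$-regular graph whose edges have been cut in two. At a midpoint, the output must lean toward one of the two ends. At a vertex, it can lean toward only a few of the $\Delta$ neighbors. This forces a privacy loss of about $\log\Delta$ over \emph{half} an edge. On a rooted tree the output can always lean toward the root, and a loss of $\log\Delta$ over a \emph{whole} edge suffices. This accounts for the factor $2$.

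The second effect appears when $L$ such problems, of very different dimensions, change simultaneously. Globally, their privacy losses add up. On a tree, we report each of them at an ancestor of the true position, with a longer delay for a larger dimension. The delays are chosen so that each problem has exhausted its possible values before the next one starts to vary, and the losses no longer add up. This accounts for the factor $L$.

\subsection{Approximate differential privacy}

When $\delta>0$, a larger budget hardly helps.

\begin{theorem}\label{approx}
There is an absolute constant $C$ such that the following holds for all $m\ge2$, $p\in[1,\infty)$, $1\le K\le1/\epsilon$, $\delta\in(0,1/2]$, $r\ge m/\epsilon$ and $n\ge m^Cr$. There are a finite set $\mathfrak X$ and a statistic $\Q:\mathfrak X^n\to\ell_p^m$ with
\[
\Rk^{\epsilon,\delta}_r(\X)\le C\Big(\frac{K\log(1/\delta)}{m}\Big)^{1/p}\qquad\text{for every }\X ,
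\]
such that every $(K\epsilon,K\epsilon/20)$-DP mechanism has risk at least $1/10$ at some dataset.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{realization} to the hypercube $H=\{0,1\}^m$, with $h(x)=m^{-1/p}x$, $\eta=1/2$ and $\ell=\lfloor1/(K\epsilon)\rfloor$. For $C$ large enough, $\kappa n\ge r\ge\ell$.

Consider the laws $P_x$ given by (i). Round the output to a nearest point $h(\hat y)$, which at most doubles the error. Let $q$ be the probability that $\hat y_i\ne x_i$ when $x$ and $i$ are uniform. If $x'$ is $x$ with coordinate $i$ flipped, then $P_x(\hat y_i=x_i)\le eP_{x'}(\hat y_i\ne x'_i)+e/20$. Averaging gives $1-q\le eq+e/20$, so $q>1/5$. Since $t^{1/p}\ge t$ on $[0,1]$, we get $\gamma\ge q/2>1/10$.

Now take $\T,\pi,c$ from (ii), and note that $c$ is $\Lambda$-Lipschitz with $\Lambda=4K\epsilon$. Root the tree. Let $c^{(t)}$ be the point reached from $c$ by walking a distance $t$ toward the root, stopping there if it is reached. Draw
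\[
\xi=\Lambda+\frac{2\Lambda}{\epsilon}\log\frac1\delta+\mathrm{Lap}\Big(\frac{2\Lambda}\epsilon\Big)
\]
and release $c(\X)^{(\xi_+)}$. For neighboring datasets, the two points $c,c'$ lie at distances $\alpha,\alpha'$ below their lowest common ancestor, with $\alpha+\alpha'\le\Lambda$. If $\xi\ge\Lambda$, then $c^{(\xi)}=(c')^{(\xi-\alpha+\alpha')}$. This shift changes the density of $\xi$ by a factor of at most $e^{\epsilon/2}$, and $\mathbb P(\xi<\Lambda)\le\delta$. The release is therefore $(\epsilon/2,\delta)$-DP.

Let $u$ be a vertex nearest to the released point, let $\hat\chi=\chi(\X)+\mathrm{Lap}(2/(\epsilon\kappa n))$, and output $\hat\chi\,h(\pi(u))$. This is $(\epsilon,\delta)$-DP on $\mathfrak X^n$. On $B(\X_0,r)$, its risk is at most $\E((\xi_++1)/m)^{1/p}+2/m$. Jensen's inequality completes the proof.
\end{proof}

Since $n$ may be polynomial in $m/\epsilon$, the theorem applies to the usual choices of $\delta$, such as $\delta=n^{-2}$.

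\section{Iterated smoothing, with guarantees}\label{smoothing}

We now give a mechanism, for an arbitrary statistic, whose ratio improves as its budget grows. Fix $\rho\in(0,1/2]$, an integer $L\ge1$ and a small $\eta>0$. Put
\[
k=m\log(3/\rho),\qquad I=k^{1/L},
\]
and let $\mathcal Y$ be a $\rho$-net of the unit ball, contained in that ball, with $|\mathcal Y|\le e^k$.

Given a scale $s\ge\rho$, we define weights on $\mathcal Y$, starting from $w^0_\X\equiv1$ and $a_0=0$. For $j=0,\dots,L-2$, let $b_j=I^{L-1-j}$, and let $\nu^j_{\Z,q}$ be the probability on $\mathcal Y$ proportional to $w^j_\Z(y)e^{-b_j\|y-q\|/s}$. Set
\begin{equation}\label{envelope}
a_{j+1}=2a_j+(1+\eta)\epsilon,\qquad
w^{j+1}_\X(y)=\sup_{\Z}\ e^{-a_{j+1}d(\X,\Z)}\,\nu^j_{\Z,\Q(\Z)}(y).
\end{equation}
The mechanism $\M_s$ draws $y\in\mathcal Y$ with probability proportional to
\begin{equation}\label{final}
w^{L-1}_\X(y)\,e^{-\eta g_\X(y)},\qquad\text{where}\quad
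g_\X(y)=\inf_\Z\Big(\frac{\|y-\Q(\Z)\|}{s}+\epsilon\,d(\X,\Z)\Big).
\end{equation}
For $L=1$, this is a form of smoothed inverse sensitivity. Each further round divides the logarithm of the effective number of candidates by about $I$, and costs an error $O(Is)$. Envelopes such as \eqref{envelope} have been used to extend private algorithms \cite{bcsz} and for private query release \cite{fitz}.

\begin{theorem}\label{upper}
Let $L\ge1$ be an integer and let $K>2^L-2$. There is $C=C(K,L)$ such that, for every norm on $\mathbb R^m$, every statistic $\Q$, every $\rho\in(0,1/2]$ and every $r\ge Cm\log(3/\rho)/\epsilon$, there is a $K\epsilon$-DP mechanism $\M$ with
\[
\E\|\M(\X)-\Q(\X)\|\le C\big(m\log(3/\rho)\big)^{1/L}\big(\Rk_r^\epsilon(\X)+\rho\big)\qquad\text{for all }\X .
\]
If $L=1$, the same holds with $\Rk_r^{\epsilon,\delta}$ in place of $\Rk_r^\epsilon$, for any $\delta\le\epsilon/20$.
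\end{theorem}

The mechanism selects $s$ privately and then runs $\M_s$; see Appendix~\ref{p:upper}. The case $L=1$ is essentially the guarantee of \cite{ad1,ad2}, combined with a two-point lower bound. Theorems~\ref{pure}, \ref{approx} and~\ref{upper}, with $p=1$ and $\rho=1/m$, give Table~\ref{tab}.

\section{Conclusion}

The local minimax risk, nearly attainable for every real-valued statistic, is not attainable in high dimension, even when the neighborhoods have radius proportional to $n$. Some assumption on the statistic is therefore needed in any general optimality theorem, whatever the mechanism. Without one, the loss of inverse sensitivity is optimal up to logarithms until the privacy budget is doubled, at which point it drops from $m$ to $\sqrt m$.

Several questions remain. Under pure privacy, our bounds do not determine the exponent for $K=2$ or $K\ge4$, and in the Euclidean norm they do not match. The mechanism of Theorem~\ref{upper} is not computationally efficient. Finally, our hard statistics are built for the purpose. They do not show that quantiles are hard, only that optimality for quantiles has to come from their particular structure.

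\appendix
\section{Omitted proofs}\label{proofs}

\subsection{Proof of Proposition~\ref{realization}}\label{p:realization}

We start with the stability of weighted centers in a tree.

\begin{lemma}\label{center}
Let $U$ be a nonempty set of vertices of a finite tree $\T$. For $f:U\to\mathbb R$, the function $\psi_f(c)=\max_{u\in U}(\dist(c,u)-f(u))$ has a unique minimizer $c_f$ on $\T$, and $\dist(c_f,c_g)\le\|f-g\|_\infty$.
\end{lemma}

\begin{proof}
Let $c$ be a minimizer and let $c'\ne c$. Take $c^+$ on the path from $c$ to $c'$, at a distance $s>0$ from $c$ so small that $(c,c^+]$ contains no vertex. Let $u$ attain $\psi_f(c^+)$. The path from $c$ to $u$ avoids $c^+$, since otherwise $\psi_f(c)\ge\psi_f(c^+)+s$. Hence the path from $u$ to $c'$ passes through $c^+$, and
\[
\psi_f(c')\ge\psi_f(c^+)+\dist(c^+,c')\ge\psi_f(c)+\dist(c,c')-s .
\]
Letting $s\to0$ gives $\psi_f(c')\ge\psi_f(c)+\dist(c,c')$, which proves uniqueness. Adding this inequality for $f$ and for $g$ gives $2\dist(c_f,c_g)\le2\|\psi_f-\psi_g\|_\infty\le2\|f-g\|_\infty$.
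\end{proof}

Set
\[
\theta=\eta/3,\quad \kappa_1=(32D)^{-1/\theta},\quad N=\lfloor n/\ell\rfloor,\quad R=\lfloor\kappa_1N\rfloor,\quad\tau=\theta R/20,\quad\Lambda=\frac1{(1-\theta)^2\ell}.
\]
The assumptions give $R\ge1$, $R\ge\kappa_1n/(4\ell)$ and $\Lambda\le(1+\eta)/\ell$. It follows that $\Lambda\kappa n\le\tau$.

\paragraph{A cover of large girth.}
A cover of $H$ is a graph $G$ with a homomorphism $\pi:G\to H$ that maps the neighbors of each vertex $v$ bijectively onto those of $\pi(v)$. A graph $(V,E)$ is covered by the graph on $V\times\{0,1\}^E$ in which crossing a lift of the edge $e$ flips coordinate $e$. A cycle in this cover projects to a closed non-backtracking walk that uses each edge an even number of times. The edges used contain a cycle, so the girth at least doubles. Iterating and keeping a connected component, we obtain a finite connected cover $G=(V,E)$ of $H$ with girth greater than $10R$.

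\paragraph{A coloring.}
We claim that $E$ can be colored with $N$ colors so that every path with $t\le R$ edges has at least $(1-\theta)t$ colors. Color the edges independently and uniformly. A path $P$ with $t$ edges is bad if more than $\theta t$ of them repeat the color of an earlier one. This has probability at most $2^t(R/N)^{\theta t}\le(16D)^{-t}$.

By the Lov\'asz local lemma \cite[Lemma 5.1.1]{as}, a coloring without bad paths exists if there are numbers $x_P\in[0,1)$ with $\mathbb P(P\text{ is bad})\le x_P\prod_{P'}(1-x_{P'})$, the product being over the paths that share an edge with $P$. Take $x_P=(8D)^{-t}$. An edge lies on at most $sD^s$ paths with $s$ edges, and $\sum_{s\ge1}s8^{-s}<1/2$. The product is therefore at least $2^{-t}$, and the claim follows. Let $E_1,\dots,E_N$ be the color classes.

\paragraph{The datasets.}
Let $\mathfrak X=\{\bot\}\cup\{(i,F):1\le i\le N,\ F\subseteq E_i\}$. For $z\subseteq E$, the dataset $\X(z)$ contains $\ell$ copies of $(i,z\cap E_i)$ for each $i$, and is padded with $\bot$. Thus $d(\X(z),\X(z'))$ is $\ell$ times the number of colors in $z\triangle z'$.

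Fix $o\in V$. Let $\mathcal Z_v$ be the family of edge sets whose set of odd-degree vertices is $\{o\}\triangle\{v\}$. It is nonempty because $G$ is connected. For any dataset $\X$, define
\[
f_\X(v)=\Lambda\min_{z\in\mathcal Z_v}d(\X,\X(z)),\qquad t(\X)=\min_vf_\X(v),\qquad\chi(\X)=\big(1-t(\X)/\tau\big)_+ .
\]
The first two functions are $\Lambda$-Lipschitz in $\X$, so $\chi$ is $\frac1{\kappa n}$-Lipschitz. If $u\ne v$, $z\in\mathcal Z_u$ and $z'\in\mathcal Z_v$, then $u$ and $v$ are the only odd-degree vertices of $z\triangle z'$. This set therefore contains a path from $u$ to $v$. By the coloring property and the triangle inequality,
\begin{equation}\label{sep}
\min(\dist(u,v),R)\le(1-\theta)\big(f_\X(u)+f_\X(v)\big).
\end{equation}

\paragraph{The statistic.}
If $t(\X)\ge\tau$, set $\Q(\X)=0$. Otherwise, choose a point of $G$ that minimizes
\[
\psi_\X(c)=\max\{\dist(c,u)-f_\X(u):\ f_\X(u)\le R/10\},
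\]
let $v$ be a vertex nearest to it, and set $\Q(\X)=\chi(\X)h(\pi(v))$.

Suppose that $t(\X)<\tau$, and let $u_\X$ minimize $f_\X$. For every $u$ with $f_\X(u)\le R/4$, the right-hand side of \eqref{sep} for the pair $(u,u_\X)$ is less than $R$. Hence, for every point $c$,
\begin{equation}\label{dom}
\dist(c,u)-f_\X(u)\le\dist(c,u_\X)+t(\X)-\theta f_\X(u).
\end{equation}
In particular $\psi_\X(u_\X)\le t(\X)$. Since $\psi_\X(c)\ge\dist(c,u_\X)-t(\X)$, every minimizer of $\psi_\X$ is within $2t(\X)$ of $u_\X$. For $z\in\mathcal Z_v$ we have $f_{\X(z)}(v)=0$, and so $\Q(\X(z))=h(\pi(v))$.

\paragraph{Proof of (i).}
Let $P_x$ be the law of $\M(\X(z))$, where $\M$ is the given mechanism and $(v,z)$ is uniform among the pairs with $\pi(v)=x$ and $z\in\mathcal Z_v$. Its expected error is at most $\gamma$. Let $x'$ be adjacent to $x$, and let $v'$ be the neighbor of $v$ above $x'$. The map $(v,z)\mapsto(v',z\triangle\{vv'\})$ is a bijection between the pairs for $x$ and the pairs for $x'$. It changes $\ell$ records, so group privacy gives the required inequality.

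\paragraph{Proof of (ii).}
Let $U=\{u:f_{\X_0}(u)\le R/5\}$. On $B(\X_0,\kappa n)$ we have $\|f_\X-f_{\X_0}\|_\infty\le\tau\le R/20$, so
\[
\{f_\X\le R/10\}\subseteq U\subseteq\{f_\X\le R/4\}.
\]
If $U$ is empty, then $\chi$ and $\Q$ vanish on the ball. We then take for $\T$ any edge of $G$, and for $c$ a constant.

Otherwise fix $u_0\in U$, and let $\T$ be the ball of radius $R$ around $u_0$ in $G$. By the girth bound, it is a tree whose distances agree with those of $G$. By \eqref{sep}, the set $U$ lies within $2R/5$ of $u_0$. For \emph{every} dataset $\X$, let $c(\X)$ be the center given by Lemma~\ref{center} for the restriction of $f_\X$ to $U$. This map is $\Lambda$-Lipschitz on $\mathfrak X^n$.

Let $\X\in B(\X_0,\kappa n)$. If $t(\X)\ge\tau$, both sides of the claimed identity vanish. If $t(\X)<\tau$, every $u\in U$ with $f_\X(u)>R/10$ satisfies $\theta f_\X(u)>2t(\X)$. By \eqref{dom}, its term is smaller than that of $u_\X$. Thus $\psi_\X(c)=\max_{u\in U}(\dist(c,u)-f_\X(u))$ on all of $G$. The minimizers of $\psi_\X$ are within $2\tau$ of $u_\X\in U$, so they lie in $\T$. The only minimizer is therefore $c(\X)$, which proves (ii).\qed

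\subsection{Proof of Theorem~\ref{pure}}\label{p:pure}

In this proof, constants depend only on $K$ and $L$, and $m$ is large. Since $K<2L$, we can fix $\eta\in(0,1/2]$ with
\[
\frac K2\cdot\frac{(1+\eta)^3}{1-\eta}<(1-\eta)L .
\]
Set
\[
b=\Big\lceil\frac{\log_2m}{\eta}\Big\rceil,\quad\Delta=2^b,\quad I=\Big\lfloor\Big(\frac m{2b}\Big)^{1/L}\Big\rfloor,\quad\alpha=\frac12\log(2\Delta),\quad\ell=\Big\lceil\frac{(1+\eta)^3\alpha}{(1-\eta)\epsilon}\Big\rceil .
\]
Then $I^L\le m\le\Delta^\eta$. For large $m$ we also have $I\ge64$, $\eta\alpha\ge1$, $\ell\le m/\epsilon$ and, by the choice of $\eta$,
\begin{equation}\label{budget}
2^Le^{K\epsilon\ell}\Delta^{-(1-\eta)L}\le1/2 .
\end{equation}

A \emph{word} is a binary vector $x=(x_1,\dots,x_L)$ whose block $x_j$ has length $m_j=bI^j$. Its total length is at most $2bI^L\le m$. Write $|\cdot|$ for the Hamming weight, add words modulo $2$, and put
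\[
\varrho(x,x')=\frac1L\sum_{j=1}^L\frac{|x_j+x_j'|}{m_j},\qquad h(x)=\big((Lm_j)^{-1/p}x_j\big)_{j\le L}\in\mathbb R^m,
\]
padding with zeros. Then $\|h\|_p\le1$ and $\|h(x)-h(x')\|_p=\varrho(x,x')^{1/p}$.

The next lemma is the usual random construction of a sampler (see \cite{zuck}).

\begin{lemma}\label{sampler}
For each $j$ there are sets $A_j(1),\dots,A_j(\Delta)$ of $2b$ positions of block $j$ with the following property. Every set $W$ of at most $m_j/16$ positions satisfies $|W\cap A_j(i)|\ge b$ for at most $I^j$ indices $i$.
\end{lemma}

\begin{proof}
Choose the sets independently and uniformly. For fixed $W$ and $i$, the probability that $|W\cap A_j(i)|\ge b$ is at most $\binom{2b}b16^{-b}\le4^{-b}$. The probability that this happens for $I^j+1$ indices is at most $(\Delta4^{-b})^{I^j+1}=2^{-m_j-b}$. There are at most $2^{m_j}$ sets $W$.
\end{proof}

\paragraph{The graph.}
Identify each $A_j(i)$ with its indicator word, and let $\Gamma$ be the group that these words generate. The graph $H$ is bipartite. On one side are the \emph{corners}, which are the elements of $\Gamma$. On the other are the \emph{centers}. A center is a pair formed by an index $\mathbf i=(i_1,\dots,i_L)\in\{1,\dots,\Delta\}^L$ and a coset in $\Gamma$ of the span of $A_1(i_1),\dots,A_L(i_L)$. It is adjacent to the $2^L$ corners in its coset.

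The graph is connected and has maximum degree $\Delta^L\le m^{O(1)}$. Its edges correspond bijectively to the pairs $(x,\mathbf i)$ with $x\in\Gamma$. Assign to each center the word of one of its corners. This defines $h$ on $V(H)$, and the words of adjacent vertices differ in at most $2b$ positions per block.

Let $\Q$ be the statistic given by Proposition~\ref{realization}. We have $\kappa\ge m^{-O(1)}$, so $\kappa n\ge r\ge\ell$ when $C$ is large enough.

\paragraph{The global lower bound.}
Take a $K\epsilon$-DP mechanism with worst-case risk $\gamma$, and the laws given by Proposition~\ref{realization}(i). Round the output to a nearest point $h(\hat y)$, where $\hat y$ is a word. This at most doubles the error.

For a corner $x$, let $W_j$ be the set of positions of block $j$ at which $\hat y$ and $x$ differ. Let $S(x,\mathbf i)$ be the event that
\[
|W_j|\le m_j/16\quad\text{and}\quad|W_j\cap A_j(i_j)|\ge b\qquad\text{for all }j .
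\]
For fixed $x$ and $\hat y$, Lemma~\ref{sampler} shows that this holds for a fraction at most $\prod_j(I^j/\Delta)\le\Delta^{-(1-\eta)L}$ of the indices $\mathbf i$.

Consider a center $\zeta$ with index $\mathbf i$ and word $x_\zeta$, and suppose that $\varrho(\hat y,x_\zeta)\le1/(32L)$. Then every corner of $\zeta$ has $|W_j|\le m_j/32+2b\le m_j/16$. In block $j$, these corners take two values, which differ exactly on $A_j(i_j)$. One of the two disagrees with $\hat y$ on at least half of $A_j(i_j)$. Making this choice in each block gives a corner $x$ of $\zeta$ for which $S(x,\mathbf i)$ holds. Therefore
\[
P_\zeta\Big(\varrho(\hat y,x_\zeta)\le\frac1{32L}\Big)\le\sum_{x\sim\zeta}P_\zeta(S(x,\mathbf i))\le e^{K\epsilon\ell}\sum_{x\sim\zeta}P_x(S(x,\mathbf i)).
\]
A uniform center and a uniform corner of it give a uniform pair $(x,\mathbf i)$. The average of the right-hand side over $\zeta$ is thus at most $1/2$, by \eqref{budget}. Hence $2\gamma\ge\frac12(32L)^{-1/p}$, and $\gamma\ge1/(128L)$.

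\paragraph{The local mechanism.}
It rests on the following lemma.

\begin{lemma}\label{tree}
Let $\T$ be a finite tree with at least one edge and a homomorphism to $H$, and give each vertex the word of its image. There are laws $(\mu_c)_{c\in\T}$ on words such that
\[
\mu_c\le e^{(1+\eta)^2\alpha\dist(c,c')}\mu_{c'}\qquad\text{for all }c,c'\in\T,
\]
and such that $\E_{y\sim\mu_c}\varrho(y,x)=O(1/I)$ whenever $x$ is the word of a vertex within $1/2$ of $c$.
\end{lemma}

\begin{proof}
Root $\T$ at a corner. Attach an infinite ray above the root, with vertices declared alternately centers and corners, all carrying the word of the root. Every point counts as its own ancestor. A \emph{step} consists of two edges going down from a corner to a corner. In one step, block $j$ changes by $0$ or by some $A_j(i)$.

\emph{Labels.} Define the delays $\sigma_j=1+I+\dots+I^{j-1}\le2I^{j-1}$. The label of a corner $u$ consists of its signed depth and of the word whose block $j$ is copied from the corner $\sigma_j$ steps above $u$.

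We count the labels of the corners $u$ within distance $t$ of a point $c$. Let $u'$ be the lowest corner that is an ancestor of both $u$ and $c$, and suppose that $u$ is $e$ steps below $u'$. Both $c$ and $u$ are within $t+2$ of $u'$. Hence $e\le t/2+1$, and there are at most $(t/2+2)^2$ pairs $(u',e)$.

Fix such a pair. It determines the depth of $u$. If $e\le\sigma_j$, it also determines block $j$ of the label. Otherwise this block has at most $(\Delta+1)^{e-\sigma_j}$ possible values, and in any case at most $2^{m_j}=\Delta^{I^j}$. Since $\sigma_1=1$ and $\sigma_{j+1}=\sigma_j+I^j$,
\[
\sum_j\min\big((e-\sigma_j)_+,\,I^j\big)\le(e-1)_+\le t/2 .
\]
The number of labels is therefore at most $(t/2+2)^2(2\Delta)^{t/2}=(t/2+2)^2e^{\alpha t}$.

\emph{Weights.} Let $T$ be a positive integer, chosen below. For a label $y$, let $\Omega_y$ be the set of points that have, within distance $2T$, a corner ancestor labeled $y$. Put
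\[
t_y(c)=\dist(c,\Omega_y),\qquad a=(1+\eta)\alpha,\qquad Z(c)=\sum_ye^{-at_y(c)}.
\]
The law $\mu_c$ draws $y$ with probability $e^{-at_y(c)}/Z(c)$ and returns its word. Distinct ancestors of $c$ have distinct depths, so at least $T$ labels have $t_y(c)=0$. Thus $Z(c)\ge T$.

Suppose that $0<t_y(c)\le t$. Then some corner $u$ labeled $y$ lies above a point $c'$, with $\dist(u,c')\le2T$ and $\dist(c,c')\le t$. If $u$ is not an ancestor of $c$, it lies on the path from $c$ to $c'$, so $\dist(c,u)\le t$. If it is an ancestor of $c$, then $2T<\dist(c,u)\le2T+t$, which leaves at most $t/2+1$ possibilities. In total, there are at most $2(t/2+2)^2e^{\alpha t}$ such labels. Since $(1+t_y)e^{-at_y}\le\int_{t_y}^\infty a(1+t)e^{-at}\,dt$ and $\eta\alpha\ge1$,
\begin{equation}\label{tail}
\sum_{y:\,t_y(c)>0}(1+t_y(c))\,e^{-at_y(c)}\le2a\int_0^\infty(1+t)(t/2+2)^2e^{-\eta\alpha t}\,dt\le\frac{C_0}{\eta}
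\end{equation}
for an absolute constant $C_0$. Choose $T=\lceil C_0/\eta^2\rceil$.

\emph{Likelihood ratios.} Move $c$ at unit speed along a path. Each $t_y$ is $1$-Lipschitz, and its derivative vanishes almost everywhere on $\{t_y=0\}$. By \eqref{tail}, $|Z'|\le aC_0/\eta\le\eta aZ$ almost everywhere. The logarithm of each probability is therefore $(1+\eta)a$-Lipschitz, as required.

\emph{Accuracy.} The label $y$ belongs to a corner within $t_y(c)+2T$ of $c$. Its block $j$ is copied from a vertex within $t_y(c)+2T+2\sigma_j+1$ of the vertex that carries $x$. Each edge changes at most a fraction $2/I^j$ of this block, so
\[
\varrho(y,x)\le\frac1L\sum_j\frac{2\,(t_y(c)+2T+2\sigma_j+1)}{I^j}=O\Big(\frac{1+t_y(c)}I\Big).
\]
Finally, $\E\,t_y(c)\le1$ by \eqref{tail}.
\end{proof}

Given $\X_0$, take $\T$ and $c$ from Proposition~\ref{realization}(ii). Draw $y\sim\mu_{c(\X)}$ and $\hat\chi=\chi(\X)+\mathrm{Lap}(1/(\eta\epsilon\kappa n))$, and output $\hat\chi\,h(y)$. On all of $\mathfrak X^n$, the privacy parameter is at most $(1+\eta)^3\alpha/\ell+\eta\epsilon\le\epsilon$. On $B(\X_0,r)$, Jensen's inequality bounds the risk by $O(I^{-1/p})+1/(\eta m)$. Since $I$ is of order $(m/\log m)^{1/L}$, the theorem follows.\qed

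\subsection{Proof of Theorem~\ref{upper}}\label{p:upper}

Choose $\eta\in(0,1]$ with $(2^L-2)(1+\eta)+3\eta\le K$. Below, $C$ denotes constants that depend only on $K$ and $L$. Put $r_0=r/3$. By assumption, $\epsilon r_0/k$ exceeds any such constant that we need.

The function $\log w^j_\X(y)$ is $a_j$-Lipschitz in $\X$, with $a_j=(2^j-1)(1+\eta)\epsilon$, and $g_\X(y)$ is $\epsilon$-Lipschitz. Hence $\M_s$ is $2(a_{L-1}+\eta\epsilon)$-DP for every $s$, and this is at most $(K-\eta)\epsilon$. We first bound its risk at a dataset $\X$ with $\Rk^\epsilon_{r_0}(\X)<s$.

\paragraph{Two consequences of a small local risk.}
Let $\A$ be an $\epsilon$-DP mechanism with risk at most $s$ on $B(\X,r_0)$. For $\Y$ in this ball, $\A(\Y)$ is within $10s$ of $\Q(\Y)$ with probability at least $9/10$. Let $\Z$ be in the ball too, with $d(\Y,\Z)\le1/\epsilon$. By group privacy, $\A(\Y)$ is within $10s$ of $\Q(\Z)$ with probability at least $(9/10-e/20)/e>1/10$. Thus $\|\Q(\Y)-\Q(\Z)\|\le20s$. Chaining in steps of length $\lfloor1/\epsilon\rfloor$ gives
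\begin{equation}\label{twopoint}
\|\Q(\Z)-\Q(\X)\|\le20s\,\big(1+2\epsilon\,d(\X,\Z)\big)\qquad\text{for all }\Z\in B(\X,r_0).
\end{equation}
Thanks to the term $e/20$, this also holds when $\A$ is only $(\epsilon,\epsilon/20)$-DP.

Next, we claim that for every $t\ge0$,
\begin{equation}\label{packing}
\Q(B(\X,t))\text{ is covered by at most $2e^{\epsilon t}$ balls of radius }4s .
\end{equation}
For $t>r_0$, the net $\mathcal Y$ suffices. For $t\le r_0$, take a maximal family of values of $\Q$ on $B(\X,t)$ that are pairwise more than $4s$ apart. The balls of radius $2s$ around them are disjoint, and each contains $\A(\X)$ with probability at least $e^{-\epsilon t}/2$. This proves the claim.

\paragraph{The induction.}
We show that, for $j=0,\dots,L-1$, there is $u_j\le CI$ such that
\begin{equation}\label{invariant}
\sum_{y\in\mathcal Y}w^j_\X(y)\le e^{CI^{L-j}}\qquad\text{and}\qquad\sum_{\|y-\Q(\X)\|\le u_js}w^j_\X(y)\ge\frac12 .
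\end{equation}
This holds for $j=0$, with $u_0=1$. Assume it for some $j\le L-2$. Then
\[
\nu^j_{\X,\Q(\X)}\big(\|y-\Q(\X)\|>(u_j+u)s\big)\le2e^{CI^{L-j}-b_ju},
\]
which is at most $1/2$ for some $u=O(I)$. Since $w^{j+1}_\X\ge\nu^j_{\X,\Q(\X)}$, the second inequality in \eqref{invariant} holds for $j+1$.

For the first inequality, fix an integer $i\ge0$ and consider the datasets $\Z$ with $i\le\epsilon\,d(\X,\Z)<i+1$. By \eqref{packing}, each $\Q(\Z)$ is within $4s$ of one of at most $2e^{i+1}$ points $q$. Comparing both the weights and their normalizations gives
\[
\nu^j_{\Z,\Q(\Z)}\le e^{2a_jd(\X,\Z)+8b_j}\,\nu^j_{\X,q}.
\]
The term of $\Z$ in \eqref{envelope} is therefore at most $e^{-(1+\eta)i+8b_j}\nu^j_{\X,q}(y)$. Bounding the supremum by the sum over $i$ and $q$, we get
\[
\sum_yw^{j+1}_\X(y)\le\sum_{i\ge0}2e^{i+1}e^{-(1+\eta)i+8b_j}\le e^{CI^{L-j-1}} .
\]

\paragraph{The risk of $\M_s$.}
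Write $u(y)=\|y-\Q(\X)\|/s$. Take $\Z=\X$ in \eqref{final} for an upper bound, and use \eqref{twopoint} for a lower bound. This gives
\[
\min\Big(\frac{u(y)-20}{40},\ \epsilon r_0\Big)\le g_\X(y)\le u(y).
\]
By \eqref{invariant} with $j=L-1$, the output $y$ of $\M_s$ satisfies
\[
\mathbb P(u(y)>t)\le\exp\Big(CI-\eta\min\Big(\frac{t-20}{40},\ \epsilon r_0\Big)\Big).
\]
The error never exceeds $2$, and both $I$ and $\log(1/\rho)$ are at most $k$. Integrating, the risk is at most $CIs+2e^{CI-\eta\epsilon r_0}\le CIs+\rho$. When $L=1$, the bound \eqref{packing} was not used, so the assumption $\Rk^{\epsilon,\delta}_{r_0}(\X)<s$ with $\delta\le\epsilon/20$ is enough.

\paragraph{Selecting the scale.}
Let $\Rk$ denote the local risk under consideration, and let $\sigma(\Z)$ be the smallest element of $\{\rho,2\rho,4\rho,\dots\}$ that exceeds $\Rk_{2r_0}(\Z)$. Local risks are at most $1$, so $\sigma$ takes $O(k)$ values. Draw $s$ among them by the inverse sensitivity mechanism for $\sigma$, with budget $\eta\epsilon$, and then run $\M_s$. The result is $K\epsilon$-DP.

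Except with probability $O(k)e^{-\eta\epsilon r_0/2}\le\rho$, we have $s=\sigma(\Z)$ for some $\Z\in B(\X,r_0)$. In that case $B(\X,r_0)\subseteq B(\Z,2r_0)\subseteq B(\X,r)$, and so
\[
\Rk_{r_0}(\X)<s\le2\Rk_r(\X)+\rho .
\]
The total risk is at most $CI(2\Rk_r(\X)+\rho)+3\rho$, which proves the theorem.\qed

\end{document}
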